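\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ch}{\hat{\bm C}}
\newcommand{\NLL}{\mathrm{NLL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Differencing Proof for the Landscape of the Carath\'eodory Decomposition of Toeplitz Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Toeplitz covariance can be estimated by fitting the amplitudes and frequencies of its Carath\'eodory decomposition. Busbib and Wiesel proved that this change of variables creates no stationary points of the Gaussian likelihood, so that in the population setting every stationary point yields the true covariance. Their proof counts the double zeros of a trigonometric polynomial built from the gradient. We give a shorter proof by induction on the dimension. Differencing the signal removes an atom, and what it discards from the covariance is exactly what that atom can adjust. The argument uses no auxiliary polynomial and rests on the fact that a sequence with zero second differences is affine. We also simplify the proof of their convergence theorem for gradient descent, and enlarge its admissible sampling error from $1/4$ to $1/\sqrt5$.
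\end{abstract}

\section{Introduction}

Stationary signals have Toeplitz covariance matrices, and estimating these matrices is a basic step in spectral analysis and array processing. The Gaussian likelihood is usually optimized over the lags, which makes the problem a linear covariance model \cite{anderson}. Such problems are nonconvex, although the negative log-likelihood is strictly convex below twice the sample covariance \cite{zwiernik}.

An alternative is to write the covariance as a positive combination of rank-one atoms and to optimize their amplitudes and frequencies. The main theorem of Busbib and Wiesel \cite{busbib} says that stationarity in these parameters implies stationarity in the lags. Their proof, the only one we know, encodes the gradient as a trigonometric polynomial with a double zero at each frequency. It merges repeated frequencies and shows by a rank count that many distinct ones remain. One lemma then bounds the number of double zeros by passing to an algebraic polynomial, and another turns the vanishing coefficients back into an orthogonality relation between matrices. A count of double zeros also appears in recent work on kernel discrepancies \cite{logarajah}.

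The property behind the theorem is that the Jacobian of the parameterization is onto. This is noted in \cite{busbib} as a consequence of the proof, and it is the general criterion for a parameterization to preserve stationarity \cite[Theorem~2.4]{levin}. It is also familiar for complex Prony systems, whose Jacobian is a scaled confluent Vandermonde matrix \cite[Lemma~4.2]{batenkov}. Quoting the determinant of that matrix would only move the work elsewhere, so we prove the property directly. Our tool is a single factor of Prony's annihilating filter \cite[Proposition~2.1]{batenkov}. Removing one node at a time is a classical way to solve Vandermonde systems \cite{bjorck}, and it is dual to dividing out roots. The observation here is that, when applied to both sides of the covariance, this step returns the same model in one dimension less, with the same hypotheses.

This note makes two contributions:
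\begin{itemize}
\item \textbf{A short proof of the landscape theorem.} One induction proves \cite[Theorem~1]{busbib} and its extension to arbitrary sample covariances, for any number of atoms. It counts neither zeros nor distinct frequencies, and it uses no lemma or cited result. The whole proof is in Section~\ref{sec:landscape}.
\item \textbf{A simpler convergence proof.} As an application, we reprove \cite[Theorem~2]{busbib} with the radius $1/\sqrt5$ in place of $1/4$. Pythagoras' theorem locates the stationary points, and continuity of the gradient step at zero amplitudes replaces the Lipschitz estimates. The appendices serve only this second result.
\end{itemize}

\subsection*{Notation}

Vectors and matrices are bold, $(\cdot)^H$ is the conjugate transpose, $\|\cdot\|_F$ is the Frobenius norm, and $\prec,\preceq$ denote the definite and semidefinite orders. The \emph{lags} of a $P\times P$ Toeplitz matrix $\bm R$ are the numbers $r_\ell$, $|\ell|\le P-1$, with $R_{mn}=r_{m-n}$. The matrix is Hermitian exactly when $r_{-\ell}=\overline{r_\ell}$ for all $\ell$.

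\section{Problem Formulation}

\subsection{Gaussian Likelihood}

Let $\mathcal T$ be the set of $P\times P$ Hermitian positive definite Toeplitz matrices. We write $\bm C\in\mathcal T$ for the true covariance and $\bm S$ for the sample covariance, and we call $\bm S=\bm C$ the population setting. The negative log-likelihood of $\bm X\succ0$ is
\begin{equation}
\NLL(\bm X)=\tr(\bm S\bm X^{-1})+\log\det\bm X .
\end{equation}
Its derivative in a Hermitian direction $\bm\Delta$ is
\begin{equation}
\tr(\bm X^{-1}\bm\Delta)-\tr(\bm X^{-1}\bm S\bm X^{-1}\bm\Delta)
=\langle\bm X-\bm S,\bm\Delta\rangle_{\bm X},
\label{eq:derivative}
\end{equation}
where $\langle\bm A,\bm\Delta\rangle_{\bm X}=\tr(\bm X^{-1}\bm A\bm X^{-1}\bm\Delta)$. This is an inner product on Hermitian matrices, with norm $\|\bm A\|_{\bm X}=\|\bm X^{-1/2}\bm A\bm X^{-1/2}\|_F$. A matrix $\bm X\in\mathcal T$ is \emph{stationary over $\mathcal T$} if \eqref{eq:derivative} vanishes for every Hermitian Toeplitz $\bm\Delta$.

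\subsection{Amplitude-Frequency Parameterization}

With $\bm v_P(\omega)=(1,e^{i\omega},\ldots,e^{i(P-1)\omega})^\top$, the model with $K$ atoms is
\begin{equation}
\Ch_P(\bm a,\bm\omega)=\sum_{k=1}^K a_k\,\bm v_P(\omega_k)\bm v_P(\omega_k)^H .
\label{eq:model}
\end{equation}
It is Hermitian Toeplitz, with lags $\sum_k a_ke^{i\ell\omega_k}$. We drop the subscript $P$ when it is clear. The objective $L(\bm a,\bm\omega)=\NLL(\Ch(\bm a,\bm\omega))$ is considered on the open set
\begin{equation}
\mathcal F=\{(\bm a,\bm\omega)\in(0,\infty)^K\times\mathbb R^K:\ \Ch(\bm a,\bm\omega)\succ0\}
\end{equation}
of \emph{feasible} points. Frequencies are allowed to coincide.

\section{Benign Landscape by Differencing}
\label{sec:landscape}

The following statement combines \cite[Theorem~1]{busbib} with the finite-sample extension given after it.

\begin{theorem}[Busbib and Wiesel]
\label{thm:main}
Let $\bm S$ be any Hermitian matrix, and suppose that $\nabla L=\bm0$ at $(\bm a,\bm\omega)\in\mathcal F$. Then $\Ch=\Ch(\bm a,\bm\omega)$ is stationary over $\mathcal T$. If $\bm S=\bm C\in\mathcal T$, then $\Ch=\bm C$.
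\end{theorem}

\begin{proof}
A \emph{velocity} at a point is the derivative of \eqref{eq:model} along a smooth curve of parameters through that point. The velocities form a real vector space, the range of the Jacobian. We claim that \emph{at any feasible point, every Hermitian Toeplitz matrix $\bm\Delta$ is a velocity}. This proves the theorem: by the chain rule, $\nabla L=\bm0$ makes \eqref{eq:derivative} vanish for all such $\bm\Delta$, and if $\bm S=\bm C$, the choice $\bm\Delta=\Ch-\bm C$ gives $\|\Ch-\bm C\|_{\Ch}^2=0$.

We prove the claim by induction on $P$, for all $K$ at once. For $P=1$, vary $a_1$. For $P>1$ we may assume $\omega_1=0$, since a common shift $\varphi$ of the frequencies only conjugates \eqref{eq:model} by the unitary matrix $\diag(\bm v_P(\varphi))$, which preserves Toeplitz structure.

Let $\bm B$ be the $(P-1)\times P$ difference matrix, $(\bm B\bm x)_m=x_{m+1}-x_m$. Since $\bm B\bm v_P(\omega)=(e^{i\omega}-1)\bm v_{P-1}(\omega)$,
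\begin{equation}
\bm B\Ch_P(\bm a,\bm\omega)\bm B^H=\Ch_{P-1}(\bm b,\bm\omega),
\quad b_k=|e^{i\omega_k}-1|^2a_k .
\label{eq:filter}
\end{equation}
This matrix is positive definite because $\bm B$ has full row rank. Hold fixed the atoms with $b_k=0$, which drop out of \eqref{eq:filter}. The others form a feasible point in dimension $P-1$, and we can move their parameters $(b_k,\omega_k)$ freely near this point by setting $a_k=b_k/|e^{i\omega_k}-1|^2$.

If $\bm R$ is Hermitian Toeplitz with lags $r_\ell$, then so is $\bm B\bm R\bm B^H$, with lags
\begin{equation}
2r_\ell-r_{\ell-1}-r_{\ell+1},\qquad |\ell|\le P-2 .
\label{eq:second}
\end{equation}
The induction hypothesis, applied to $\bm B\bm\Delta\bm B^H$, therefore gives a velocity $\bm V$ of $\Ch_P$ with $\bm B\bm V\bm B^H=\bm B\bm\Delta\bm B^H$. By \eqref{eq:second}, the lags of $\bm\Delta-\bm V$ have zero second differences, so they are affine in $\ell$. By Hermitian symmetry they equal $\mu+i\nu\ell$ with $\mu,\nu$ real. This is the derivative of the first atom's lags $a_1e^{i\ell\omega_1}$ at $\omega_1=0$ when $\dot a_1=\mu$ and $\dot\omega_1=\nu/a_1$. Thus $\bm\Delta-\bm V$ is a velocity, and so is $\bm\Delta$.
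\end{proof}

The test direction $\Ch-\bm C$ is the one used in \cite{busbib}. The induction replaces the polynomial, the merging and counting of frequencies, and both auxiliary lemmas of that proof. Repeated frequencies need no separate treatment, because all atoms at one frequency leave in the same step.

The claim does not involve the likelihood. Hence the first assertion of Theorem~\ref{thm:main} holds for every differentiable loss on $\mathcal T$.

\section{Convergence of Gradient Descent}

We next apply Theorem~\ref{thm:main} to \cite[Algorithm~1]{busbib}. That method sets $a_k=\log(1+e^{u_k})$ and works with $\bm\theta=(\bm u,\bm\omega)\in\mathbb R^{2K}$. Its objective is $\mathcal L(\bm\theta)=L(\bm a,\bm\omega)$, taken to be $+\infty$ where $\Ch$ is singular. Fix a diagonal matrix $\bm\Lambda\succ0$ and constants $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. With $\bm g=\nabla\mathcal L(\bm\theta)$, an iteration replaces $\bm\theta$ by $\bm\theta-q\bm\Lambda\bm g$, where $q$ is the largest of $1,\beta,\beta^2,\ldots$ such that
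\begin{equation}
\mathcal L(\bm\theta-q\bm\Lambda\bm g)\le\mathcal L(\bm\theta)-\alpha q\,\bm g^\top\bm\Lambda\bm g .
\label{eq:armijo}
\end{equation}
Let $\Ch^{(t)}$ be the covariance after $t$ iterations. We allow any start with $\Ch^{(0)}\succ0$. This includes the uniform grid of \cite{busbib}, for which $\Ch^{(0)}=(\tr\bm S/P)\bm I$. The sampling error is measured by
\begin{equation}
d=\|\bm S-\bm C\|_{\bm C}=\|\bm C^{-1/2}(\bm S-\bm C)\bm C^{-1/2}\|_F .
\end{equation}

\begin{theorem}
\label{thm:gd}
Suppose that $d<1/\sqrt5$. Then exactly one matrix $\Ch_{\mathrm{ML}}$ is stationary over $\mathcal T$, and it minimizes the NLL on $\mathcal T$. For every $K\ge P$ and every start with $\Ch^{(0)}\succ0$, we have $\Ch^{(t)}\to\Ch_{\mathrm{ML}}$.
\end{theorem}

This contains \cite[Theorem~2]{busbib}, which assumes $d<1/4$. When $\bm S=\bm C$, the limit is $\bm C$.

We keep the plan of \cite{busbib}: limit points are stationary, and stationary points lie in the convexity region of \cite{zwiernik}. Both parts become shorter. In Appendix~\ref{app:limit}, the iteration is extended to zero amplitudes, where the classical argument of locally uniform decrease \cite{polak} applies without bounds on second derivatives. Theorem~\ref{thm:main} is then used as stated, with no need to repeat its proof in the limit. In Appendix~\ref{app:unique}, we use the test direction and the norm comparison of \cite{busbib}, but replace the Cauchy--Schwarz inequality by Pythagoras' theorem. This bounds the distance from a stationary point to $\bm S$ directly and gives the larger radius.

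\section{Discussion and Future Work}

The landscape theorem follows from a recursive property of the Carath\'eodory model. Differencing keeps the model feasible and discards two real degrees of freedom of the covariance, which are the amplitude and frequency directions of the removed atom.

The proof is qualitative. Each step divides by $|e^{i\omega_k}-1|^2$, so the parameter motion that it constructs can be large when frequencies are close, and we obtain no convergence rate. We also do not claim that the radius $1/\sqrt5$ is sharp. Both questions remain for further study.

\appendices

\section{Stationarity of Limit Points}
\label{app:limit}

\begin{lemma}
\label{lem:limit}
Let $\bm S\succ0$. Then the sublevel sets of the NLL in $\mathcal T$ are compact, the iteration \eqref{eq:armijo} is well defined, and every limit point of $\Ch^{(t)}$ is stationary over $\mathcal T$.
\end{lemma}

\begin{proof}
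\emph{Step 1: compactness.} This step is as in \cite{zwiernik,busbib}. Choose $c>0$ with $\bm S\succeq c\bm I$. If $\bm X\in\mathcal T$ has eigenvalues $\lambda_j$, then $\NLL(\bm X)\ge\sum_j(c/\lambda_j+\log\lambda_j)$. Each term is bounded below and tends to $+\infty$ as $\lambda_j\to0$ or $\lambda_j\to\infty$, so the sublevel sets are compact.

Let $\mathcal F_0$ be the set of $\bm\xi=(\bm a,\bm\omega)$ with all $a_k\ge0$ and $\Ch(\bm\xi)\succ0$, with frequencies taken modulo $2\pi$. Since $\sum_ka_k=\tr\Ch/P$, the sublevel sets of $L$ in $\mathcal F_0$ are compact too.

\emph{Step 2: the trial steps extend to $\mathcal F_0$.} The function $L$ is smooth wherever $\Ch\succ0$, whatever the signs of the amplitudes. The entries of $\bm g$ are $(1-e^{-a_k})\,\partial L/\partial a_k$ and $\partial L/\partial\omega_k$, and adding $h$ to $u_k$ acts by
\begin{equation}
a_k\mapsto\log\bigl(1+(e^{a_k}-1)e^h\bigr).
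\label{eq:softplus}
\end{equation}
These formulas make sense at $a_k=0$. They define $\gamma(\bm\xi)=\bm g^\top\bm\Lambda\bm g$ and the trial point $\Phi_q(\bm\xi)$ with step $q$ as continuous functions on all of $\mathcal F_0$. The derivative of \eqref{eq:softplus} at $h=0$ is $1-e^{-a_k}$, so that of $L(\Phi_q(\bm\xi))$ at $q=0$ is $-\gamma(\bm\xi)$. Hence, if $\gamma(\bm\xi)>0$, all small $q>0$ satisfy
\begin{equation}
\Phi_q(\bm\xi)\in\mathcal F_0,\qquad
L(\Phi_q(\bm\xi))<L(\bm\xi)-\alpha q\gamma(\bm\xi).
\label{eq:strict}
\end{equation}
If $\gamma(\bm\xi)=0$, then $q=1$ is accepted. So the line search always ends, $L$ never increases, and the iterates stay in a compact subset of $\mathcal F_0$.

\emph{Step 3: limit points.} By compactness, every limit point of $\Ch^{(t)}$ equals $\Ch(\bar{\bm\xi})$ for a limit point $\bar{\bm\xi}\in\mathcal F_0$ of the iterates. Suppose that $\gamma(\bar{\bm\xi})>0$, and fix $q=\beta^j$ satisfying \eqref{eq:strict} at $\bar{\bm\xi}$. By continuity, \eqref{eq:strict} and $\gamma>\gamma(\bar{\bm\xi})/2$ hold on a neighborhood of $\bar{\bm\xi}$. On each of the infinitely many visits to this neighborhood, the accepted step is at least $q$, so $L$ drops by at least $\alpha q\gamma(\bar{\bm\xi})/2$. This is impossible, since $L$ is bounded below.

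Thus $\bm g=\bm0$ at $\bar{\bm\xi}$, and both partial derivatives of $L$ vanish for each atom of positive amplitude. Deleting the other atoms leaves a feasible stationary point with the same covariance, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:gd}}
\label{app:unique}

For Hermitian $\bm A$, $\bm X\succ0$ and $m>0$, we have
\begin{gather}
\pm\bm A\preceq\|\bm A\|_{\bm X}\,\bm X,\label{eq:order}\\
\bm C\preceq m\bm X\ \Longrightarrow\ \|\bm A\|_{\bm X}\le m\|\bm A\|_{\bm C}.\label{eq:compare}
\end{gather}
The first holds because the Frobenius norm dominates the spectral norm. For the second, apply $\bm X^{-1}\preceq m\bm C^{-1}$ to the two factors $\bm X^{-1}$ in $\tr(\bm X^{-1}\bm A\bm X^{-1}\bm A)$, one at a time.

\emph{Step 1: stationary points lie below $2\bm S$.} Let $\bm X$ be stationary over $\mathcal T$, and put $\rho=\|\bm X-\bm C\|_{\bm X}$ and $\tau=\|\bm X-\bm S\|_{\bm X}$. By \eqref{eq:derivative}, these two differences are orthogonal, and by \eqref{eq:order}, $\bm C\preceq(1+\rho)\bm X$. Pythagoras' theorem and \eqref{eq:compare} give
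\begin{equation}
\rho^2+\tau^2=\|\bm S-\bm C\|_{\bm X}^2\le(1+\rho)^2d^2<\tfrac15(1+\rho)^2 .
\end{equation}
Therefore $\tau^2<\frac14-\frac45(\rho-\frac14)^2\le\frac14$. By \eqref{eq:order}, $\bm X-\bm S\prec\frac12\bm X$, that is, $\bm X\prec2\bm S$.

\emph{Step 2: uniqueness.} On the convex set $\{\bm X\in\mathcal T:\bm X\prec2\bm S\}$, the second derivative of the NLL in a Hermitian direction $\bm\Delta\ne\bm0$ is
\begin{equation}
\tr\bigl((2\bm S-\bm X)\,\bm X^{-1}\bm\Delta\bm X^{-1}\bm\Delta\bm X^{-1}\bigr),
\end{equation}
as in \cite[Proposition~3.1]{zwiernik}. It is positive, being the trace of a positive definite matrix times a nonzero positive semidefinite one. So the NLL is strictly convex on this set, and by Step~1 at most one matrix is stationary over $\mathcal T$.

\emph{Step 3: existence and convergence.} By \eqref{eq:order}, $\bm S\succeq(1-d)\bm C\succ0$, so Lemma~\ref{lem:limit} applies. The NLL attains its minimum on $\mathcal T$, and the minimizer $\Ch_{\mathrm{ML}}$ is the only stationary point. The sequence $\Ch^{(t)}$ lies in a compact sublevel set and has no other limit point, so it converges to $\Ch_{\mathrm{ML}}$.\hfill$\square$

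\end{document}
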